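\documentclass[final,3p,times,authoryear]{elsarticle}

\usepackage{amssymb,amsmath,amsthm,booktabs,tikz,enumitem}
\usepackage[colorlinks=true]{hyperref}
\usepackage[capitalise,nameinlink]{cleveref}

\theoremstyle{plain}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\crefname{assumption}{Assumption}{Assumptions}

\begin{document}

\begin{frontmatter}

\title{Sharp bounds on Wilcoxon-Mann-Whitney cycles under approximate stochastic dominance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The one-sided Wilcoxon-Mann-Whitney statistic measures the area by which a P-P plot rises above the 45-degree line. The population area vanishes under first-order stochastic dominance, which is transitive, whereas ordinary Wilcoxon-Mann-Whitney comparisons can run in a cycle. We ask how strong a cycle can be when the areas are small. For any number $k\geq3$ of univariate distributions with no shared atoms, we determine the largest sum of winning probabilities around a cycle subject to a bound on the total area. The solution is expressed through Toeplitz matrices and is trigonometric when $k=3$. We deduce that the P-P version of almost stochastic dominance admits a cycle of length $k$ if and only if the tolerated share of area exceeds $1/(1+(k-1)^2)$. In particular, Wilcoxon-Mann-Whitney comparisons rank a family of distinct continuous distributions transitively if every P-P curve encloses at least four fifths of its area on one side of the line, and this fraction cannot be reduced. For the problem of maximizing the smallest winning probability subject to a bound on each area, we obtain a cubic expansion as the bound tends to zero.
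\end{abstract}

\begin{keyword}
Almost stochastic dominance \sep Nontransitive dice \sep P-P plot \sep Wilcoxon-Mann-Whitney test

\JEL C12 \sep C14 \sep D63
\end{keyword}

\end{frontmatter}

\section{Introduction}
\label{sec:intro}

Rank-based comparisons of distributions are used throughout economics and biostatistics. The most familiar is the Wilcoxon-Mann-Whitney (WMW) comparison, which prefers one population to another if a draw from the first exceeds an independent draw from the second with probability greater than one half. This preference agrees with first-order stochastic dominance whenever the latter gives a verdict, but it is not transitive: there may be $k$ populations arranged in a circle, each preferred to the one before it. Consequences for statistical practice are examined in \citet{BH02}, \citet{TB07} and \citet{LG16}.

The study of how strong such cycles can be goes back to \citet{ST59}. The attainable triples of winning probabilities were characterized in \citet{T61}, and longer cycles were treated in \citet{U64} and \citet{T65}. The smallest of the $k$ winning probabilities can be as large as $1-1/(4\cos^2(\pi/(k+2)))$; see \citet{B10} and \citet{K21}, and see \citet{VH20} for further results and references. Their sum can be as large as $k-1$. None of these bounds takes account of how close the comparisons come to stochastic dominance. Yet exact dominance at every step forces all the populations to be the same, so closeness to dominance ought to limit the strength of a cycle.

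A suitable measure of closeness is supplied by the dominance tests of \citet{ST96} and \citet{BC22}. Their one-sided WMW statistic is a scaled estimate of the area lying under the P-P curve and over the 45-degree line. \citet{BC22} point out that this area, unlike an area measured in the units of the data, is unaffected by increasing transformations. In their application to Canadian incomes they test dominance in both directions, and so use the areas on both sides of the line. The difference between these two areas is the amount by which the winning probability exceeds one half. We are thus led to a question that we have not found in earlier work. If the area violating dominance is small at each step of a cycle, how large can the winning probabilities be?

In this article we answer the question exactly, for every $k\geq3$ and for distributions with no shared atoms, when both the areas and the winning probabilities are summed around the cycle. In \cref{sec:cycles} we introduce a family of discrete cycles, called staircases, in which the violations of dominance are triangles placed end to end along the 45-degree line. \cref{fig:intro} shows an example. \cref{prop:reduction} establishes that every linear bound with nonnegative slope that holds for staircases holds in general. In \cref{sec:bounds} we use this reduction to find the whole frontier. For $k=3$ it contains infinitely many line segments. Writing $p_1,p_2,p_3$ for the winning probabilities and $V$ for the total violating area, these segments correspond to the sharp inequalities
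\begin{equation}\label{eq:intro}
p_1+p_2+p_3-\frac32\leq\Bigl(1+2\cos\frac{2\pi}{n}\Bigr)V+\frac2n\sin^2\frac{\pi}{n},\qquad n=3,4,5,\dots.
\end{equation}
The case $n=3$ is the classical bound $p_1+p_2+p_3\leq2$. We also consider the smallest winning probability subject to a bound on each area separately. For that problem we obtain an expansion for small areas and, when $k=3$, exact values along a sequence of bounds.

\begin{figure}[t]
\centering
\begin{tikzpicture}[scale=.27]
\foreach \x/\n in {0/1,16/2,32/3}{
\draw (\x,0) rectangle (\x+12,12);
\draw[dotted] (\x,0)--(\x+12,12);
\node[below,font=\small] at (\x+6,0) {$R_{\n}$};}
\fill[red,opacity=.25] (0,0)--(0,1)--(1,1)--cycle (8,8)--(8,11)--(11,11)--cycle;
\draw[red,thick] (0,1)--(8,1)--(8,11)--(12,11);
\begin{scope}[shift={(16,0)}]
\fill[red,opacity=.25] (1,1)--(1,4)--(4,4)--cycle (11,11)--(11,12)--(12,12)--cycle;
\draw[red,thick] (0,0)--(1,0)--(1,4)--(11,4)--(11,12)--(12,12);
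\end{scope}
\begin{scope}[shift={(32,0)}]
\fill[red,opacity=.25] (4,4)--(4,8)--(8,8)--cycle;
\draw[red,thick] (0,0)--(4,0)--(4,8)--(12,8);
\end{scope}
\end{tikzpicture}
\caption{The three P-P curves of the staircase generated by $e=(1,3,4,3,1)/12$. The shaded triangles have total area $1/8$ and the winning probabilities are $23/36$, $23/36$ and $20/36$. No cycle of length three with this total area has a larger sum of winning probabilities.}\label{fig:intro}
\end{figure}

In \cref{sec:almost} we apply the frontier to a rank-based form of almost stochastic dominance and find the exact tolerance at which cycles of each length appear. \cref{sec:numerical} gives some numerical values and explains what the bounds say about sample statistics. Open questions are noted in \cref{sec:final}, and all proofs are collected in \cref{sec:proofs}.

\section{Cycles of P-P curves}
\label{sec:cycles}

\subsection{Distributional assumption and notation}

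Fix an integer $k\geq3$. Let $X_1,\dots,X_k$ be independent random variables with cumulative distribution functions (cdfs) $F_1,\dots,F_k$ and quantile functions $Q_i(u)=\inf\{x:F_i(x)\geq u\}$. Population subscripts and all congruences are read modulo $k$. We write $x^+=\max\{x,0\}$ and $x^-=\max\{-x,0\}$.

\begin{assumption}\label{ass:ties}
No two of $F_1,\dots,F_k$ have an atom at the same point.
\end{assumption}

\cref{ass:ties} covers continuous distributions, and also empirical distributions when there are no ties between samples. Define the P-P curves $R_i=F_i\circ Q_{i-1}$, and put
\begin{equation*}
A_i=\int_0^1(R_i(u)-u)^+\,\mathrm du,\qquad B_i=\int_0^1(u-R_i(u))^+\,\mathrm du,\qquad p_i=\mathrm P(X_i>X_{i-1}).
\end{equation*}
The violating area $A_i$ is $\mathcal H(R_i)$ in the notation of \citet{BC22}. Under \cref{ass:ties} it vanishes if and only if $F_i$ weakly first-order stochastically dominates $F_{i-1}$, and $B_i$ is the violating area for the reverse comparison; see \cref{lem:areas}. Since $p_i=1-\int_0^1R_i(u)\,\mathrm du$, we have $p_i-1/2=B_i-A_i$.

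Define the total violation $V$ and the total margin $M$ by
\begin{equation*}
V=\sum_{i=1}^kA_i,\qquad M=\sum_{i=1}^k\Bigl(p_i-\frac12\Bigr).
\end{equation*}
Our main object of study is the frontier
\begin{equation}\label{eq:frontier}
\Gamma_k(v)=\sup\{M:\text{\cref{ass:ties} holds and }V\leq v\},\qquad v\geq0.
\end{equation}
The individual margins $p_i-1/2$ are not required to be positive in \eqref{eq:frontier}. They are controlled separately in \cref{sec:individual,sec:almost}.

\subsection{Construction of staircases}

Let $\mathcal S_N$ be the set of vectors $e=(e_1,\dots,e_N)$ with nonnegative entries summing to one. We extend vectors by zero to all integer indices, and write $\lVert\cdot\rVert$ for the Euclidean norm. Given $e\in\mathcal S_N$, put
\begin{equation*}
s_j=e_{j-1}+e_{j-2}+\dots+e_{j-k+1}.
\end{equation*}
The \emph{staircase} generated by $e$ is the family in which $F_i$ has mass $e_j+s_j$ at each integer $j\equiv i$. These masses sum to one for each $i$, and \cref{ass:ties} holds. Efron's four dice, for instance, form the staircase generated by $(2,1,1,2)/6$. \cref{lem:formula} shows that, in any staircase,
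\begin{equation}\label{eq:stair}
A_i=\frac12\sum_{j\equiv i}e_j^2\qquad\text{and}\qquad B_i=\frac12\sum_{j\equiv i}s_j^2.
\end{equation}
Summing over $i$ gives $V=\lVert e\rVert^2/2$ and $M=e^\top K_Ne/2$, where $K_N$ is the $N\times N$ Toeplitz matrix with entries
\begin{equation*}
(K_N)_{jl}=\min\bigl\{(k-1-\lvert j-l\rvert)^+,\,k-2\bigr\}.
\end{equation*}
The supremum of $M-\lambda V$ over staircases is therefore
\begin{equation*}
\mu_k(\lambda)=\sup_{N\geq1}\,\max_{e\in\mathcal S_N}J_\lambda(e),\qquad\text{where }J_\lambda(e)=\frac12e^\top(K_N-\lambda I)e.
\end{equation*}
Our first result says that no other family of distributions does better.

\begin{proposition}\label{prop:reduction}
If \cref{ass:ties} is satisfied then $M\leq\lambda V+\mu_k(\lambda)$ for every $\lambda\geq0$.
\end{proposition}

The proof first arranges the atoms of a putative discrete counterexample in cyclic order. This leaves a family described by a vector $e$ which may have negative entries. The main step is to remove these entries by adding the same mass to $k$ consecutive atoms, an operation along which the excess over the claimed bound turns out to be convex.

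\section{Sharp bounds on winning probabilities}
\label{sec:bounds}

\subsection{Cycles of arbitrary length}

\cref{prop:reduction} identifies the concave envelope of $\Gamma_k$. It is not obvious that the envelope is attained, because mixing two families of distributions does not average their areas. The next result shows that it is attained, and evaluates $\mu_k$. Let $\mathbf 1$ denote a vector of ones, and for $N\geq2$ define
\begin{equation*}
\lambda_N=\max\bigl\{x^\top K_Nx:x\in\mathbb R^N,\ \lVert x\rVert=1,\ \mathbf 1^\top x=0\bigr\}.
\end{equation*}
We show in \cref{sec:proofquad} that $0=\lambda_2\leq\lambda_3\leq\cdots$, that $\lambda_N\to k(k-2)$, and that $\mu_k$ is continuous.

\begin{proposition}\label{prop:frontier}
Let $k\geq3$.
\begin{enumerate}[label=\upshape(\roman*)]
\item For every $v\geq0$,
\begin{equation*}
\Gamma_k(v)=\min_{0\leq\lambda\leq k(k-2)}\{\lambda v+\mu_k(\lambda)\}.
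\end{equation*}
If $v>0$ then the supremum in \eqref{eq:frontier} is attained by a staircase with $V=\min\{v,1/4\}$.
\item If $\lambda_N<\lambda<\lambda_{N+1}$ then $K_N-\lambda I$ is invertible and
\begin{equation*}
\mu_k(\lambda)=\frac{1}{2\,\mathbf 1^\top(K_N-\lambda I)^{-1}\mathbf 1}.
\end{equation*}
This value is attained at a vector in $\mathcal S_N$ proportional to $(K_N-\lambda I)^{-1}\mathbf 1$.
\item $\Gamma_k(0)=0$, and $\Gamma_k(v)<k(k-2)v$ for $v>0$. Moreover $\Gamma_k(v)\leq(k-2)/2$, with equality if and only if $v\geq1/4$.
\item The supremum in \eqref{eq:frontier} is unchanged if every $F_i$ is required to have a positive density on $\mathbb R$.
\end{enumerate}
\end{proposition}

Part (ii) and continuity determine $\mu_k$ on all of $[0,k(k-2)]$, so parts (i) and (ii) determine the frontier. Part (iii) shows that it improves strictly on the classical bound $\sum_ip_i\leq k-1$ precisely when $v<1/4$. Distributions with positive densities have absolutely continuous P-P curves, so by part (iv) the frontier cannot be lowered by imposing the regularity condition of \citet{BC22}.

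\subsection{Cycles of length three}

Cycles of length three are of special interest because a complete set of strict pairwise preferences is transitive if and only if it contains none. Here $K_N$ is tridiagonal and everything can be computed explicitly.

\begin{proposition}\label{prop:three}
Let $0<\theta\leq2\pi/3$ and $n=\lfloor2\pi/\theta\rfloor$. Then
\begin{equation}\label{eq:mu3}
\mu_3(1+2\cos\theta)=\frac{1-\cos\theta}{n-\tan(n\theta/2)\cot(\theta/2)}.
\end{equation}
In particular, if $k=3$ and \cref{ass:ties} is satisfied then \eqref{eq:intro} holds for every integer $n\geq3$. Equality in \eqref{eq:intro} is attained at every value of $V$ between $3/(4n)$ and $(3+\tan^2(\pi/n))/(4n)$.
\end{proposition}

At the left endpoint of the $n$-th segment the frontier is attained by the staircase with $e_j=(2/n)\sin^2(\pi j/n)$ for $1\leq j<n$, and
\begin{equation}\label{eq:points}
\Gamma_3\Bigl(\frac{3}{4n}\Bigr)=\frac{7+2\cos(2\pi/n)}{4n}.
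\end{equation}
\cref{fig:intro} displays the case $n=6$.

\subsection{Bounds on individual comparisons}
\label{sec:individual}

The literature on nontransitive dice is mostly concerned with the weakest link of a cycle. The corresponding quantity in our setting is
\begin{equation*}
P_k(h)=\sup\Bigl\{\min_ip_i:\text{\cref{ass:ties} holds and }\max_iA_i\leq h\Bigr\}.
\end{equation*}
Clearly $P_k(h)\leq1/2+\Gamma_k(kh)/k$. The next result shows that little is lost in this inequality when $h$ is small.

\begin{proposition}\label{prop:maxmin}
Fix $k\geq3$. As $h\downarrow0$, both $P_k(h)$ and $1/2+\Gamma_k(kh)/k$ are equal to
\begin{equation}\label{eq:expansion}
\frac12+k(k-2)h-\frac{16\pi^2}{81}k^3(k-1)^2(k-2)h^3+O(h^4).
\end{equation}
If $h=1/(12r)$ for an integer $r\geq3$, then $P_3(h)=1/2+h(7+2\cos8\pi h)/3$.
\end{proposition}

The constant in the cubic term comes from the one-dimensional Nash inequality $\lVert f'\rVert_2^2\lVert f\rVert_1^4\geq(16\pi^2/27)\lVert f\rVert_2^6$, whose extremal function is a raised cosine; see \citet{CL93}. Our proof uses a discrete counterpart which is contained in \cref{prop:three}.

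\section{Relation to almost stochastic dominance}
\label{sec:almost}

In \citet{LL02}, one distribution almost dominates another if at most a share $\epsilon<1/2$ of the area between their cdfs lies where dominance fails. For distributions with finite means this relation has no cycles, since the signed area between two cdfs is a difference of means. It is not invariant under increasing transformations, however, a drawback discussed in \citet{BCM18}. For a recent treatment based on optimal transport, including an example in which a criterion built on the squared Wasserstein distance fails to be transitive, see \citet{MW26}.

Invariance is obtained by measuring areas on the P-P plot instead. Let $F$ and $G$ be distinct cdfs with no shared atom, and let $A$ and $B$ be the areas that the P-P curve of $F$ against $G$ encloses above and below the 45-degree line. Then $A+B>0$. Write $F\succ_\epsilon G$ if $A\leq\epsilon(A+B)$. As $\epsilon$ rises from $0$ toward $1/2$ this relation grows from stochastic dominance to the WMW preference, so at some point it must acquire cycles.

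\begin{proposition}\label{prop:almost}
Let $k\geq3$ and $0\leq\epsilon<1/2$.
\begin{enumerate}[label=\upshape(\roman*)]
\item There exist $F_1,\dots,F_k$ satisfying \cref{ass:ties} with $F_i\succ_\epsilon F_{i-1}$ for every $i$ if and only if
\begin{equation*}
\epsilon>\frac{1}{1+(k-1)^2}.
\end{equation*}
When they exist, they may be chosen to have positive densities.
\item Consider any family of distinct distributions with no shared atoms. If for every pair at least $4/5$ of the area between the P-P curve and the 45-degree line lies on one side of the line, then the WMW preference is a strict total order on the family. This is false if $4/5$ is replaced by any smaller number.
\end{enumerate}
\end{proposition}

Thus every positive tolerance permits a cycle, but a small tolerance permits only long ones. The shortest possible cycle has length $6$ when $\epsilon=.05$ and length $11$ when $\epsilon=.01$. The condition in part (ii) can be checked one plot at a time, and does not become more demanding as the family grows.

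\section{Numerical illustration}
\label{sec:numerical}

\cref{tab:frontier} lists some points of the frontier for three populations, computed from \eqref{eq:points}. The last row is the share of the total enclosed area that violates dominance. It is already close to the limiting value of $20\%$ while the winning probabilities are well above one half. In the last three columns the extremal staircase has equal areas and equal winning probabilities at all three steps, so these columns also give values of $P_3$.

\begin{table}[h]
\centering
\caption{Points on the frontier for $k=3$.}\label{tab:frontier}
{\small
\begin{tabular}{lcccccc}
\toprule
$n$&3&4&6&9&12&24\\
\midrule
Average violating area&1/12&1/16&1/24&1/36&1/48&1/96\\
Largest average winning probability&.667&.646&.611&.579&.561&.531\\
Violating share of area (\%)&25.0&23.1&21.4&20.6&20.4&20.1\\
\bottomrule
\end{tabular}}
\end{table}

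Our bounds also apply to data. Take samples of sizes $n_1,\dots,n_k$ with no ties between samples, and let $\hat A_i$ and $\hat p_i$ be computed from their empirical cdfs. Let $\hat S_i$ be the one-sided WMW statistic for the hypothesis that population $i$ dominates population $i-1$, and put $T_i=n_in_{i-1}/(n_i+n_{i-1})$. \citet{BC22} note that $0\leq\hat A_i-T_i^{-1/2}\hat S_i\leq1/(2n_{i-1})$. Therefore, whatever the dependence between the samples,
\begin{equation*}
\sum_{i=1}^k\Bigl(\hat p_i-\frac12\Bigr)\leq\Gamma_k\Biggl(\sum_{i=1}^k\Bigl(T_i^{-1/2}\hat S_i+\frac{1}{2n_{i-1}}\Bigr)\Biggr).
\end{equation*}
The terms $1/(2n_{i-1})$ account for small triangles along the 45-degree line which $\hat S_i$ omits, and they cannot be dropped. For the dice $\{1,5,9\}$, $\{2,6,7\}$ and $\{3,4,8\}$ of \citet{MM67}, every $\hat S_i$ is zero while every $\hat p_i$ is $5/9$.

\section{Final remarks}
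\label{sec:final}

We have found the exact trade-off between the total margin of a WMW cycle and the total area by which it violates first-order stochastic dominance. The trade-off shows what is given up in exchange for invariance. Almost dominance measured in the units of the data cannot cycle, while almost dominance measured in ranks can, though only beyond the thresholds in \cref{prop:almost}.

Two questions remain open here. We have not determined $P_k(h)$ for all $h$, even when $k=3$; the convexity used to prove \cref{prop:reduction} concerns the sum of the margins and does not preserve them individually. Also, our results are deterministic. Sampling error would need to be taken into account before using P-P plots to conclude that the condition in \cref{prop:almost}(ii) holds for the underlying populations.

\section{Proofs}
\label{sec:proofs}

\cref{sec:proofareas} gives two lemmas on the areas. \cref{prop:reduction} is proved in \cref{sec:proofreduction}, \cref{prop:frontier,prop:three} in \cref{sec:proofquad}, and \cref{prop:maxmin,prop:almost} in \cref{sec:proofrest}.

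\subsection{Representations of the areas}
\label{sec:proofareas}

\begin{lemma}\label{lem:areas}
If \cref{ass:ties} is satisfied then
\begin{equation}\label{eq:dual}
A_i=\int_0^1\bigl(z-F_{i-1}(Q_i(z))\bigr)^+\,\mathrm dz,\qquad p_i=\int_0^1F_{i-1}(Q_i(z))\,\mathrm dz,
\end{equation}
and $A_i=0$ if and only if $F_i\leq F_{i-1}$. Suppose further that each $F_i$ is replaced by a cdf $F_i'$ within uniform distance $\delta$ of it, and that no atom of $F_i$ or $F_i'$ is an atom of $F_l$ or $F_l'$ for $l\neq i$. Then $A_i$ and $p_i$ change by at most $2\delta$.
\end{lemma}

\begin{proof}
Recall that $z\leq F_i(x)$ if and only if $Q_i(z)\leq x$. Hence $A_i$ is the measure of the set of $(u,z)\in(0,1)^2$ with $u<z$ and $Q_i(z)\leq Q_{i-1}(u)$. The set where $Q_i(z)=Q_{i-1}(u)$ has measure $\mathrm P(X_i=X_{i-1})=0$. We may therefore replace the second condition by $Q_i(z)<Q_{i-1}(u)$, which is equivalent to $F_{i-1}(Q_i(z))<u$. Integrating over $u$ gives the first formula in \eqref{eq:dual}. The second holds because $p_i=\mathrm P(X_{i-1}\leq X_i)$.

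If $F_i\leq F_{i-1}$ then $Q_i\geq Q_{i-1}$, so no $u<z$ satisfies $Q_i(z)<Q_{i-1}(u)$. If $F_i(x)>F_{i-1}(x)$ for some $x$, then this inequality holds on the triangle $F_{i-1}(x)<u<z\leq F_i(x)$, so $A_i>0$.

For the final assertion, first replace $F_i$ and use the expressions for $A_i$ and $p_i$ in terms of $R_i$. Then replace $F_{i-1}$ and use \eqref{eq:dual}. Each step changes the integrands by at most $\delta$.
\end{proof}

Call a family \emph{cyclic} if $F_i$ has mass $w_j\geq0$ at each integer $j\equiv i$ and no other mass, with only finitely many $w_j$ nonzero. For a cyclic family define
\begin{equation*}
c_j=w_j+w_{j-k}+w_{j-2k}+\cdots,\qquad e_j=c_j-c_{j-1},\qquad s_j=c_{j-1}-c_{j-k}=e_{j-1}+\dots+e_{j-k+1}.
\end{equation*}
The sequence $e$ is finitely supported and sums to one, and $w_j=e_j+s_j$. Up to a translation and a rotation of the labels, the staircases are precisely the cyclic families with $e\geq0$.

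\begin{lemma}\label{lem:formula}
Let $\lambda\geq0$ and $\phi(x)=x^2+\lambda(x^-)^2$. In every cyclic family,
\begin{equation*}
p_i-\frac12-\lambda A_i=\frac12\sum_{j\equiv i}\bigl(\phi(s_j)-\phi(-e_j)\bigr).
\end{equation*}
In particular, \eqref{eq:stair} holds for staircases.
\end{lemma}

\begin{proof}
Since $\phi'(x)/2=x-\lambda x^-$, \eqref{eq:dual} shows that the left-hand side is $\frac12\int_0^1\phi'(F_{i-1}(Q_i(z))-z)\,\mathrm dz$. If $j\equiv i$ and $c_{j-k}<z<c_j$, then $Q_i(z)=j$ and $F_{i-1}(j)=c_{j-1}$. As $z$ crosses this interval, $c_{j-1}-z$ falls from $s_j$ to $-e_j$. This gives the formula. When $e\geq0$ the summand is $s_j^2-(1+\lambda)e_j^2$, and \eqref{eq:stair} follows by comparing coefficients of $\lambda$ and using $B_i=A_i+p_i-1/2$.
\end{proof}

\subsection{Reduction to staircases}
\label{sec:proofreduction}

Step 2 below moves and merges neighboring atoms. Simplifications of this kind are familiar from work on the unconstrained problem, such as \citet{B10} and \citet{K21}, and the partial order we use is a heap in the sense of \citet{V86}. The areas are dealt with in Step 3.

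\begin{proof}[Proof of \cref{prop:reduction}]
Write $\mu=\mu_k(\lambda)$. No entry of $K_N$ exceeds $k-2$, so $\mu\leq(k-2)/2$. Call a family satisfying \cref{ass:ties} a counterexample if $M-\lambda V>\mu$, and suppose that one exists.

\emph{Step 1: there is a finitely supported counterexample.} Draw independent samples from $F_1,\dots,F_k$. Almost surely, no observation from $F_i$ is an atom of $F_l$ or an observation from $F_l$ for $l\neq i$, and the empirical cdfs converge uniformly. By \cref{lem:areas} they form a counterexample once the samples are large enough.

\emph{Step 2: there is a cyclic counterexample with the fewest possible atoms.} Let $b$ be the smallest total number of atoms in a finitely supported counterexample, and take one with $b$ atoms. Label each atom by its population. Keeping labels and masses fixed, place the atoms on the line in an order that maximizes $M-\lambda V$. Every such optimal order has the following two properties.
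\begin{enumerate}[label=(\alph*)]
\item No two consecutive atoms have the same label. Otherwise they could be merged without changing any P-P curve, contrary to the choice of $b$.
\item No atom labeled $i$ is immediately followed by an atom labeled $i-1$. Exchanging two such atoms would lower $R_i$, strictly on a set of positive measure, and leave the other curves unchanged. It would therefore increase $M$ without increasing $V$.
\end{enumerate}
Fix an optimal order. Let $\prec$ be the partial order on atoms generated by declaring $x\prec y$ whenever $x$ precedes $y$ and their labels are equal or differ by $\pm1$ modulo $k$. All linear extensions of $\prec$ give the same curves $R_1,\dots,R_k$, so all are optimal.

Suppose that $y$ covers $x$ in this partial order. Then $(x,y)$ is a generating pair. Moreover $x$ and $y$ are consecutive in some linear extension: list the atoms below $y$ other than $x$, then $x$, then $y$, and then the rest. By (a) and (b), the label of $y$ is the label of $x$ plus one. Atoms with equal labels are comparable, so each atom covers at most one atom and is covered by at most one. The partial order is thus a disjoint union of mutually incomparable chains. Every label occurs, and atoms with equal or neighboring labels are comparable, so there is only one chain. After rotating the labels and moving the atoms to the integers, we have a cyclic counterexample in which $w_j>0$ exactly for $1\leq j\leq b$.

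\emph{Step 3: negative increments can be removed.} Among cyclic counterexamples with atoms at $1,\dots,b$, choose one for which $e$ has the fewest negative entries. If there are none then it is a staircase, contradicting the definition of $\mu$. So let $e_j<0$. Then $c_{j-1}>0$ and $c_j<1$, which imply that $j\geq2$ and $j+k\leq b$. Hence $w=\min\{w_j,\dots,w_{j+k-1}\}$ is positive. Also $w\leq c_j<1$.

For $t\in[-w,-e_j]$, add $t$ to each of $w_j,\dots,w_{j+k-1}$. All masses remain nonnegative, and each population has total mass $1+t>0$. The effect is to add $t$ to $c_l$ for every $l\geq j$. Thus $t$ is added to $e_j$ and to the $k-1$ sums $s_{j+1},\dots,s_{j+k-1}$, and no other entry of $e$ or $s$ changes. Denote the new sequences by $e(t)$ and $s(t)$, and put
\begin{equation*}
g(t)=\frac12\sum_l\bigl(\phi(s_l(t))-\phi(-e_l(t))\bigr)-\mu(1+t)^2.
\end{equation*}
The function $\phi$ is positively homogeneous of degree two. By \cref{lem:formula}, dividing the new masses by $1+t$ therefore gives a counterexample whenever $g(t)>0$.

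On the interval considered, $e_j+t\leq0$, so $\phi(-e_j(t))=(e_j+t)^2$. Consequently $g(t)$ is the sum of an affine function of $t$ and
\begin{equation*}
\Bigl(\frac{k-2}{2}-\mu\Bigr)t^2+\frac\lambda2\sum_{l=j+1}^{j+k-1}\bigl((s_l+t)^-\bigr)^2.
\end{equation*}
It follows that $g$ is convex. Since $g(0)>0$, we have $g(-w)>0$ or $g(-e_j)>0$. In the first case we obtain a counterexample with fewer than $b$ atoms. In the second we obtain a cyclic counterexample with atoms at $1,\dots,b$ and fewer negative entries in $e$. Both are impossible.
\end{proof}

\subsection{Solution of the quadratic program}
\label{sec:proofquad}

Write $\Lambda=k(k-2)$ and $(\nabla x)_j=x_j-x_{j-1}$. Expanding the squares shows that, for $x\in\mathbb R^N$,
\begin{equation}\label{eq:identity}
\Lambda\lVert x\rVert^2-x^\top K_Nx=\sum_{d=1}^{k-2}(k-1-d)\sum_{j\in\mathbb Z}(x_{j+d}-x_j)^2\geq\lVert\nabla x\rVert^2.
\end{equation}
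The last quantity is positive unless $x=0$. The double sum stays bounded as $N\to\infty$ if $x=(1,\dots,1)$ or $x=(1,\dots,1,-1,\dots,-1)$. The first choice shows that $\mu_k(\lambda)>0$ for $\lambda<\Lambda$ and that $\mu_k(\Lambda)=0$. The second shows that $\lambda_N\to\Lambda$. Padding with zeros shows that $\lambda_N$ is nondecreasing, and $\lambda_2=0$ because all entries of $K_2$ are equal. The function $\mu_k$ is Lipschitz because $\lVert e\rVert\leq1$ on every $\mathcal S_N$.

For $0\leq\lambda<\Lambda$ let $N(\lambda)$ be the largest $N$ with $\lambda_N\leq\lambda$. Call $e\in\mathcal S_N$ \emph{$\lambda$-optimal} if its $N$ entries are positive and $J_\lambda(e)=\mu_k(\lambda)$. The entries of $K_N$ do not increase with distance from the diagonal. Deleting the zero entries of a nonnegative vector therefore preserves its norm and does not decrease $J_\lambda$. We use this fact repeatedly.

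\begin{lemma}\label{lem:optimal}
Let $0\leq\lambda<\Lambda$. A $\lambda$-optimal vector exists, and every such vector has length at most $N(\lambda)$. The function $J_\lambda$ is concave on $\mathcal S_{N(\lambda)}$, strictly so if $\lambda>\lambda_{N(\lambda)}$.
\end{lemma}

\begin{proof}
Take a maximizer of $J_\lambda$ on any $\mathcal S_{N'}$ and delete its zero entries. The result has some length $N\leq N'$ and maximizes $J_\lambda$ on $\mathcal S_N$ at a relative interior point. The second-order condition gives $x^\top(K_N-\lambda I)x\leq0$ whenever $\mathbf 1^\top x=0$. Thus $N=1$ or $\lambda_N\leq\lambda$, and in either case $N\leq N(\lambda)$. As $N'$ was arbitrary, $\mu_k(\lambda)$ is the maximum of $J_\lambda$ on the compact set $\mathcal S_{N(\lambda)}$. This proves the first two assertions. The last follows from the definition of $\lambda_{N(\lambda)}$.
\end{proof}

\begin{proof}[Proof of \cref{prop:frontier}]
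We begin with (i). \cref{prop:reduction} gives $\Gamma_k(v)\leq\lambda v+\mu_k(\lambda)$ for every $\lambda\geq0$, so we need only find one $\lambda\in[0,\Lambda]$ and one family giving equality. If $v=0$, take $\lambda=\Lambda$ and $k$ identical continuous distributions. If $v\geq1/4$, take $\lambda=0$ and $e=(1/2,1/2)$, for which $V=1/4$ and $M=(k-2)/2=\mu_k(0)$.

Now let $0<v<1/4$. Let $U_+$ be the set of $\lambda\in[0,\Lambda)$ for which some $\lambda$-optimal vector has $\lVert e\rVert^2\geq2v$, and define $U_-$ in the same way with the inequality reversed. The two sets cover $[0,\Lambda)$. Both are relatively closed. Indeed, along a sequence of parameters converging to $\lambda<\Lambda$, the optimal vectors have bounded length by \cref{lem:optimal}; a subsequential limit attains $\mu_k(\lambda)$ by continuity; and deleting its zeros does not change its norm.

We have seen that $0\in U_+$. To see that $U_-$ is nonempty, let $e$ be $\lambda$-optimal. Since $J_\lambda(e)>0$, \eqref{eq:identity} gives $\lVert\nabla e\rVert^2\leq\Lambda-\lambda$. Hence
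\begin{equation*}
\lVert e\rVert^4\leq\max_je_j^2\leq\sum_j\lvert e_j^2-e_{j-1}^2\rvert\leq2\lVert e\rVert\,\lVert\nabla e\rVert\leq2(\Lambda-\lambda)^{1/2},
\end{equation*}
so $\lambda\in U_-$ when $\lambda$ is close to $\Lambda$. Because $[0,\Lambda)$ is connected, some $\lambda$ belongs to both sets.

After padding with zeros, the two corresponding optimal vectors lie in $\mathcal S_{N(\lambda)}$. There $J_\lambda$ is concave, so it equals $\mu_k(\lambda)$ on the whole segment joining them. Some point of the segment has $\lVert e\rVert^2=2v$. Its staircase has $V=v$ and $M=\lambda v+\mu_k(\lambda)$. This proves (i).

For (ii), note that $N(\lambda)=N$ and that $J_\lambda$ is strictly concave on $\mathcal S_N$, so it has a unique maximizer $e$ there. If $e$ had a zero entry, then deleting the zeros and padding either on the left or on the right would give two distinct maximizers. Hence $e$ is positive, and the first-order condition says that $(K_N-\lambda I)e$ is a multiple of $\mathbf 1$. Multiplying by $e^\top$ identifies the multiple:
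\begin{equation}\label{eq:foc}
(K_N-\lambda I)e=2\mu_k(\lambda)\mathbf 1.
\end{equation}
If $(K_N-\lambda I)x=0$, then \eqref{eq:foc} and $\mu_k(\lambda)>0$ give $\mathbf 1^\top x=0$, and then $\lambda>\lambda_N$ gives $x=0$. So the matrix is invertible, and (ii) follows from \eqref{eq:foc} and $\mathbf 1^\top e=1$.

For (iii), we have already shown that $\Gamma_k(0)=0$. If $v>0$, let $e$ generate the staircase provided by (i). Then $\Gamma_k(v)<\Lambda\lVert e\rVert^2/2\leq\Lambda v$ by \eqref{eq:identity}. Also $e^\top K_Ne\leq k-2$, with equality only if $e$ is supported on two adjacent indices, in which case $v\geq\lVert e\rVert^2/2\geq1/4$. Equality for $v\geq1/4$ was shown above.

Part (iv) is clear for $v=0$. Otherwise take $0<v'<v$ and a staircase attaining $\Gamma_k(v')$. Spreading the atom at each $j$ uniformly over $[j,j+1/2]$ changes no area or winning probability. Now mix each distribution with a standard normal distribution, giving the latter a small weight. By \cref{lem:areas} the resulting family has $V\leq v$ and $M$ arbitrarily close to $\Gamma_k(v')$. Let $v'\uparrow v$, noting that $\Gamma_k$ is concave by (i) and hence continuous at $v$.
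\end{proof}

\begin{proof}[Proof of \cref{prop:three}]
For $k=3$ we have $x^\top K_Nx=\sum_jx_j^2+2\sum_jx_jx_{j+1}$. Let $N=n-1$, set $x_0=0$, and regard $x$ as a function on the integers modulo $n$. The quadratic form is then that of a circulant matrix with eigenvalues $1+2\cos(2\pi l/n)$, where $l=0$ corresponds to the constant vector. Hence $\lambda_{n-1}\leq1+2\cos(2\pi/n)$, and $x_j=\sin(2\pi j/n)$ gives equality. This is the discrete Wirtinger inequality of \citet{FTT55}.

It follows that \cref{prop:frontier}(ii) applies with $N=n-1$ when $\lambda=1+2\cos\theta$ and $2\pi/(n+1)<\theta<2\pi/n$. Put $x_j=\cos((j-n/2)\theta)-\cos(n\theta/2)$ for $0\leq j\leq n$. Then $x_0=x_n=0$, and
\begin{equation*}
(K_N-\lambda I)x=-2(1-\cos\theta)\cos(n\theta/2)\,\mathbf 1,\qquad
\mathbf 1^\top x=\sin(n\theta/2)\cot(\theta/2)-n\cos(n\theta/2).
\end{equation*}
Since $\cos(n\theta/2)\neq0$, this gives \eqref{eq:mu3}. The case $\theta=2\pi/n$ follows by continuity. There the right-hand side of \eqref{eq:mu3} is $(2/n)\sin^2(\pi/n)$, so \eqref{eq:intro} follows from \cref{prop:reduction}.

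For equality, let $\theta=2\pi/n$ and $0\leq t\leq\tan(\pi/n)$, and for $0\leq j\leq n$ put
\begin{equation*}
e_j=\frac{1-\cos j\theta+t\sin j\theta}{n}=\frac2n\sin\frac{\pi j}{n}\Bigl(\sin\frac{\pi j}{n}+t\cos\frac{\pi j}{n}\Bigr).
\end{equation*}
Then $e_0=e_n=0$ and $(e_1,\dots,e_{n-1})\in\mathcal S_{n-1}$. As a function on the integers modulo $n$, $e$ is the constant $1/n$ plus an eigenvector of the circulant matrix with eigenvalue $\lambda=1+2\cos\theta$. Therefore $J_\lambda(e)=(3-\lambda)/(2n)=(2/n)\sin^2(\pi/n)$. Finally $V=\lVert e\rVert^2/2=(3+t^2)/(4n)$, which covers the stated interval.
\end{proof}

\subsection{Individual comparisons and almost dominance}
\label{sec:proofrest}

Put $m=k-1$, so that $\Lambda=m^2-1$. Constants implied by the $O$ notation may depend on $k$. The next lemma lets us transfer information from cycles of length three to longer cycles.

\begin{lemma}\label{lem:fourier}
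If $e$ is finitely supported and $s_j=e_{j-1}+\dots+e_{j-m}$, then
\begin{equation*}
m^2\lVert e\rVert^2-\lVert s\rVert^2\geq\frac{m^2-1}{12}\lVert\nabla s\rVert^2.
\end{equation*}
\end{lemma}

\begin{proof}
At frequency $2x$, the maps $e\mapsto s$ and $e\mapsto\nabla s$ multiply the squared modulus of the Fourier transform by $\sin^2mx/\sin^2x$ and $4\sin^2mx$ respectively. By Parseval's identity it suffices to show that
\begin{equation*}
f(x)=m^2\csc^2mx-\csc^2x\geq\frac{m^2-1}{3}
\end{equation*}
whenever $0<x\leq\pi/2$ and $\sin mx\neq0$. For $0<y<\pi$ we have $\csc^2y=y^{-2}+\sum_{l\geq0}a_ly^{2l}$, with $a_0=1/3$ and every $a_l$ positive. For $x\leq\pi/(2m)$ this gives $f(x)=\sum_{l\geq0}a_l(m^{2l+2}-1)x^{2l}\geq(m^2-1)/3$. For larger $x$ we have $f(x)\geq m^2-\csc^2(\pi/(2m))=f(\pi/(2m))$.
\end{proof}

\begin{proof}[Proof of \cref{prop:maxmin}]
We first bound $\Gamma_k$ from above. Applied to the staircase of three populations generated by a probability vector $y$, inequality \eqref{eq:intro} rearranges to
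\begin{equation}\label{eq:nash}
\lVert\nabla y\rVert^2\geq4\sin^2(\pi/n)\bigl(\lVert y\rVert^2-1/n\bigr),\qquad n\geq3.
\end{equation}
Let $0<v\leq1/4$ and let $e$ generate a staircase with $V=v$ and $M=\Gamma_k(v)$. Then $y=s/m$ is a probability vector. Put $q=\lVert y\rVert^2/2$, so that $\Gamma_k(v)=m^2q-v$ by \eqref{eq:stair}. Combining \cref{lem:fourier} with \eqref{eq:nash} gives
\begin{equation*}
v-q\geq\beta\Bigl(q-\frac1{2n}\Bigr),\qquad\text{where }\beta=\frac{m^2-1}{3}\sin^2\frac\pi n.
\end{equation*}
Equivalently, $(1+\beta)(v-q)\geq\beta(v-1/(2n))$. Choose $n=\lceil3/(4v)\rceil$. Then $\beta=(16\pi^2/27)(m^2-1)v^2+O(v^3)$ and $v-1/(2n)\geq v/3$. Therefore
\begin{equation*}
\Gamma_k(v)=(m^2-1)v-m^2(v-q)\leq(m^2-1)v-\frac{16\pi^2}{81}m^2(m^2-1)v^3+O(v^4).
\end{equation*}
Setting $v=kh$ shows that $1/2+\Gamma_k(kh)/k$ is at most \eqref{eq:expansion}.

We next bound $P_k$ from below. Let $n\geq3k$ be a multiple of $k$, let $\theta=2\pi/n$, and let $e_j=(1-\cos j\theta)/n$ for $1\leq j<n$. Summing the cosines gives
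\begin{equation*}
s_j+s_{j+n}=\frac{m-D\cos((j-k/2)\theta)}{n}\quad\text{for }1\leq j\leq n,\qquad\text{where }D=\frac{\sin(m\theta/2)}{\sin(\theta/2)},
\end{equation*}
and $s_j=0$ unless $1\leq j\leq2n$. The two terms $s_j$ and $s_{j+n}$ are both nonzero only if $2\leq j\leq k-2$, in which case both are $O(n^{-3})$. As $j$ runs through the integers in $[1,n]$ congruent to $i$, the angles $j\theta$ form $n/k\geq3$ equally spaced points on the circle, over which first and second harmonics sum to zero. Hence \eqref{eq:stair} gives, for every $i$,
\begin{equation}\label{eq:balanced}
A_i=\frac{3}{4kn},\qquad B_i=\frac{2m^2+D^2}{4kn}+O(n^{-6}),
\end{equation}
with no error term when $k=3$. Since $D^2=m^2-m^2(m^2-1)\pi^2/(3n^2)+O(n^{-4})$, we obtain
\begin{equation}\label{eq:ratio}
\frac{p_i-1/2}{A_i}=m^2-1-\frac{m^2(m^2-1)\pi^2}{9n^2}+O(n^{-4}).
\end{equation}
For small $h$, let $n$ be the largest multiple of $k$ not exceeding $3/(4kh)$, so that $1/n=4kh/3+O(h^2)$. Replace each $F_i$ by $tF_i+(1-t)G$, where $t^2=4knh/3$ and $G$ is a continuous cdf supported to the right of all the atoms. Each P-P curve is shrunk into $[0,t]^2$ and then follows the 45-degree line, so all areas are multiplied by $t^2$. Now $A_i=h$ for every $i$, while the ratios \eqref{eq:ratio} are unchanged. Thus $P_k(h)$ is at least \eqref{eq:expansion}. Together with $P_k(h)\leq1/2+\Gamma_k(kh)/k$, the two bounds prove the first assertion.

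For the second, take $k=3$ and $n=3r$. Then $D^2=2+2\cos\theta$, and \eqref{eq:balanced} gives $A_i=1/(12r)=h$ and $p_i-1/2=(7+2\cos\theta)/(12n)$ for every $i$. By \eqref{eq:points} the latter is $\Gamma_3(3h)/3$, so this staircase attains $P_3(h)$. It remains to note that $\theta=8\pi h$ and $12n=3/h$.
\end{proof}

\begin{proof}[Proof of \cref{prop:almost}]
Suppose that $\epsilon\leq1/(1+m^2)$ and that $F_i\succ_\epsilon F_{i-1}$ for every $i$. Then $B_i\geq m^2A_i$ for every $i$, so $M\geq\Lambda V$. By \cref{prop:frontier}(iii) this forces $V=0$ and $M=0$. Hence all the $A_i$ and $B_i$ vanish, and \cref{lem:areas} shows that the distributions are equal, a contradiction.

Suppose instead that $\epsilon>1/(1+m^2)$. For the staircase generated by $(1/N,\dots,1/N)$, \eqref{eq:stair} gives $A_i=1/(2kN)+O(N^{-2})$ and $B_i=m^2/(2kN)+O(N^{-2})$. For large $N$ we therefore have $A_i<\epsilon(A_i+B_i)$ for every $i$. These strict inequalities survive the smoothing used to prove \cref{prop:frontier}(iv). This proves (i).

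Under the hypothesis of (ii), every pair is related by $\succ_{1/5}$ in one direction, and the WMW preference points the same way because $B>A$. By (i) with $k=3$ there is no cycle of length three, so the preference is transitive. For any $\epsilon\in(1/5,1/2)$, part (i) supplies a WMW cycle of length three in which every curve has at least a share $1-\epsilon$ of its area on one side of the line.
\end{proof}

\end{document}
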